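\documentclass[onecolumn,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kb}{K^*_{\textup{batch}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Coded Least-Squares Regression:\\ The Exact Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of a least-squares gradient by $n$ workers, each holding a linear encoding of the data whose size is a fraction $r/n$ of the dataset. Polynomially coded regression (PCR) recovers the gradient from any $2\lceil n/r\rceil-1$ workers, and this recovery threshold was known to be optimal up to a factor of two. We determine the optimum exactly for all $n$ and $r$, when each message is at least as long as the gradient and at most a fraction $1/(2n^2)$ of the dataset. For codes that combine whole data batches, as PCR does, the optimum is $\min\{2\lceil n/r\rceil-1,\,n-r+1\}$. If batches can be subdivided, it is $\lceil n/r\rceil+\lceil (n-1)/r\rceil-1$. In the cases where the two formulas differ, a new scheme, punctured PCR, beats both PCR and gradient coding at the same storage and message length. Our lower bounds allow nonlinear, piecewise smooth computations at the workers and an arbitrary decoder. They rest on a parity effect: the least storage is $n/k$ batches for threshold $2k-1$, and still $(n-1)/k$ batches for threshold $2k$. We prove this by extracting from any scheme a family of orthogonal subspaces indexed by a Kneser graph. For longer messages, we determine the tradeoff between message length and recovery threshold up to one worker and one gradient-sized vector.
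\end{abstract}

\section{Introduction}

Training on a large dataset is usually spread over many machines. In each round of gradient descent, a master sends the current model to $n$ workers and assembles the gradient from their replies. If every reply is needed, the slowest workers, or \emph{stragglers}, set the pace. Coded computing stores the data redundantly so that any $K$ replies suffice. The least such $K$ is the \emph{recovery threshold} of the scheme.

Suppose that the data consist of $n$ batches and that a worker has room for $r$ of them. Gradient coding (GC)~\cite{tandon,halbawi,ye} replicates batches and codes the partial gradients. It works for any loss function and has threshold
\begin{align}
K_{\textup{GC}}(r)=n-r+1.
\end{align}
For the least-squares loss, Li, Mousavi Kalan, Yu, Soltanolkotabi and Avestimehr~\cite{pcr} showed that one gains much more by coding the batches themselves. Their polynomially coded regression (PCR) has threshold
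\begin{align}
K_{\textup{PCR}}(r)=2\lceil \tfrac nr\rceil-1,
\end{align}
and they proved the lower bound $\lceil n/r\rceil$. In both schemes a reply is a single vector of the length of the gradient.

PCR later became a case of Lagrange coded computing, whose analysis of regression leaves the same factor of two~\cite[Appendix J]{lcc}. The closest exact converse that we know concerns the product of two matrices, each cut into $k$ blocks along the inner dimension. MatDot and entangled polynomial codes~\cite{matdot,entangled} have threshold $2k-1$ for this problem. This is optimal if each worker stores one coded block of each factor and returns their product, and the master decodes linearly~\cite[Theorem 2]{entangled}. That converse does not cover several coded blocks per worker, other worker computations, or storage fractions other than $1/k$. Jeong et al.~\cite{jeong} reach threshold $k$ by giving up exact recovery. Son and Ramamoorthy~\cite{son} combine polynomial codes with GC, and obtain better numerical stability at the price of a larger threshold.

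\subsection{Contributions}

We close the gap for exact recovery. The answer depends on the length of the replies, which the formulation in~\cite{pcr} leaves free. A worker could upload everything it stores, and then an erasure code trivially meets the bound $\lceil n/r\rceil$, with the master doing all of the computation. The substance of the question is what can be done with replies that are short compared with the data. We prove the following.
\begin{itemize}[leftmargin=*]
\item With short replies and the encodings of~\cite{pcr}, which combine whole batches, the optimal threshold is exactly $\min\{K_{\textup{PCR}},K_{\textup{GC}}\}$.
\item If batches can be subdivided, the optimum is $K_{\textup{PCR}}-1$ when $r$ divides $n-1$, and $K_{\textup{PCR}}$ otherwise. The first value is attained by a new scheme, \emph{punctured PCR}. More generally, we find the least storage for every threshold $K<n$.
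\item For replies of any length, the optimal threshold is essentially $2n/(r+\lambda)$, where $\lambda\le r$ is the length of a reply measured in batches. The two bounds of~\cite{pcr} correspond to the two ends of this curve.
\end{itemize}
Table~\ref{tab:summary} compares the first two results with the earlier bounds.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & lower bound & upper bound\\ \hline
earlier work~\cite{tandon,pcr,lcc} & $\lceil \frac nr\rceil$ & $\min\{2\lceil \frac nr\rceil-1,\ n-r+1\}$\\ \hline
this paper, whole batches & \multicolumn{2}{c|}{$\min\{2\lceil \frac nr\rceil-1,\ n-r+1\}$}\\ \hline
this paper, subdivided batches & \multicolumn{2}{c|}{$\lceil \frac nr\rceil+\lceil \frac{n-1}r\rceil-1$}\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Bounds on the optimal recovery threshold with short replies. Theorem~\ref{thm:main} gives the precise hypotheses.}
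\label{tab:summary}
\end{table}

The main difficulty is the converse for even thresholds. A rank argument gives $K\ge 2n/r-1$, which suggests that the required storage falls steadily as $K$ grows. We show that it does not: passing from $K=2k-1$ to $K=2k$ saves only a fraction $1/n$ of the storage. The reason is that the part of the data invisible to a set of $k$ workers must be orthogonal to the part invisible to any disjoint set of $k$ workers, and these parts cannot all fit into the data space unless they are very small.

\section{Problem setting and main results}

This section recalls the computation, adds a message length to the model of~\cite{pcr}, and states the results. We write $[n]=\{1,\dots,n\}$. Matrix spaces carry the inner product $\langle H,H'\rangle=\tr(H^\top H')$.

\subsection{Distributed gradient descent for least squares}

The rows of $X\in\R^{m\times d}$ are $m$ data points, and $y\in\R^m$ holds their labels. The loss $\frac1m\|Xw-y\|^2$ has gradient $\frac2m(X^\top Xw-X^\top y)$. The second term does not depend on $w$, so the task in each round is to compute
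\begin{align}
X^\top Xw=\sum_{i=1}^n X_i^\top X_iw .
\end{align}
Here $X_1,\dots,X_n\in\R^{b\times d}$ are the consecutive batches of $b=m/n$ rows, where $b$ is an integer.

\subsection{Coded schemes and their recovery thresholds}

A \emph{scheme} with storage $r>0$ and message length $\ell$ has three components.
\begin{itemize}[leftmargin=*]
\item \textbf{Encoding.} Worker $j\in[n]$ stores $G_jX$, where $G_j$ is a fixed real matrix with at most $rb$ rows. In a \emph{batch scheme}, $r$ is an integer and $G_j=C_j\otimes I_b$ with $C_j\in\R^{r\times n}$. Thus each worker stores $r$ linear combinations of whole batches. These are the encodings allowed in~\cite{pcr}.
\item \textbf{Computation.} On receiving $w$, worker $j$ returns $\phi_j(G_jX,w)\in\R^\ell$. We assume that for each $w$ the map $X\mapsto\phi_j(G_jX,w)$ is twice continuously differentiable on a dense open set.
\item \textbf{Decoding.} The master applies an arbitrary function to the messages it has received. The function may depend on $w$ and on the set of senders.
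\end{itemize}
The assumption on $\phi_j$ holds for every semialgebraic map, hence for every finite program of arithmetic operations, roots and comparisons. Some assumption of this kind is needed to give $\ell$ a meaning, since an arbitrary function can pack a whole matrix into one real number.

\begin{definition}
A scheme is \emph{$K$-recoverable} if, for all $X$ and $w$, the master obtains $X^\top Xw$ from the messages of any $K$ workers. We denote by $K^*(r,\ell)$ the least $K$ for which a $K$-recoverable scheme with storage $r$ and message length $\ell$ exists. The same minimum over batch schemes is $\Kb(r,\ell)$.
\end{definition}

If $Kr<n$, then any $K$ workers confuse some $X\neq0$ with $0$. This is the bound $K^*\ge\lceil n/r\rceil$ of~\cite{pcr}. For integer $r$ and $\ell\ge rbd$, it is met by storing an erasure code of the batches and uploading it. PCR and GC use $\ell=d$.

\subsection{Main results}

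\begin{theorem}\label{thm:main}
Let $r\in\{2,\dots,n\}$ and $d\le \ell\le \frac{md}{2n^2}$. Then
\begin{align}
\Kb(r,\ell)&=\min\left\{2\lceil \tfrac nr\rceil-1,\ n-r+1\right\},\label{eq:batch}\\
K^*(r,\ell)&\ge\lceil \tfrac nr\rceil+\lceil \tfrac{n-1}r\rceil-1.\label{eq:fine}
\end{align}
Equality holds in \eqref{eq:fine} if $r$ does not divide $n-1$. It also holds if $n-1=kr$ for an integer $k$ that divides $b$.
\end{theorem}

For gradient-sized messages, $\ell=d$, the hypothesis is simply $m\ge 2n^2$. The condition $k\mid b$ can be met by adding fewer than $k$ zero rows to each batch. The bound \eqref{eq:fine} comes from the following description of the least storage for a given threshold, in which $r$ need not be an integer.

\begin{theorem}\label{thm:storage}
For $1\le K\le n-1$, let
\begin{align}
r_K=\begin{cases} n/k, & K=2k-1,\\ (n-1)/k, & K=2k.\end{cases}
\end{align}
Every $K$-recoverable scheme satisfies
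\begin{align}
r\ \ge\ r_K\Big(1-\frac{n\ell}{md}\Big).\label{eq:storage}
\end{align}
If $k$ divides $b$, there is a $K$-recoverable scheme with $r=r_K$ and $\ell=d$.
\end{theorem}

The third theorem covers messages of every size, from one vector to the whole local storage.

\begin{theorem}\label{thm:download}
Let $r\in\{2,\dots,n\}$ and $q\in\{1,\dots,rb\}$. Then
\begin{align}
\Big\lceil\frac{2m}{rb+q}\Big\rceil-1\ \le\ K^*(r,qd)\ \le\ \Big\lceil\frac{2m}{rb+q-1}\Big\rceil .
\end{align}
\end{theorem}

The upper bound at $q+1$ exceeds the lower bound at $q$ by one. So the tradeoff is determined up to one worker and one vector; we do not determine it exactly for long messages. Section~\ref{sec:scheme} proves the upper bounds in all three theorems, and Section~\ref{sec:converse} proves the lower bounds.

\begin{remark}[Comparison with earlier schemes]
Let $n=kr+1$ with $k\ge2$, $r\ge3$ and $k\mid b$. Then $K^*=2k$, while $\Kb=2k+1$. In these cases neither PCR nor GC is optimal, and no batch scheme can match punctured PCR. In all cases where $r\nmid n-1$, PCR is exactly optimal. It remains so against schemes with subdivided batches, nonlinear computations, and messages up to $m/(2n^2)$ times as long as its own.
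\end{remark}

\begin{remark}[Other encodings]
Linearity of the encoding, assumed also in~\cite{pcr}, cannot be dropped. For $m\gg d$, a worker could store the precomputed matrix $X^\top X$, or a coded part of it as in~\cite{maity}. Linear encodings that mix features as well as data points are treated in Remark~\ref{rem:features}.
\end{remark}

\section{Punctured polynomially coded regression}\label{sec:scheme}

PCR multiplies a data polynomial by its own transpose. The product has even degree, so the threshold is odd. With an even threshold there is one spare degree. We spend it on a linear factor, different for each batch, that releases one worker from storing that batch. The interpolation is that of~\cite{pcr}. Using the zeros of a polynomial to mark the workers that lack a batch is an idea from gradient coding~\cite{halbawi,ye}.

\subsection{Illustrative example}

Let $n=7$ and $r=3$. Both PCR and GC wait for five workers. Cut each batch $X_i$ into halves $X_{i,0}$ and $X_{i,1}$, and set
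\begin{align}
U_i(z)=\frac{1-z}{\sqrt i}\,X_{i,0}+\frac{z}{\sqrt{i+1}}\,X_{i,1},\qquad
h(z)=\sum_{i=1}^7 (z+i)\,U_i(z)^\top U_i(z)\,w .
\end{align}
Worker $j$ returns $h(-j)$. The term $i=j$ vanishes there, so the worker needs only the six half-batches $U_i(-j)$ with $i\ne j$. They occupy the space of three batches. Since $h$ is cubic, any four replies determine it, and $h(0)+h(1)=X^\top Xw$.

\subsection{Description of the scheme and its recovery threshold}

Let $K=2k\le n-1$ and suppose that $k\mid b$.

\textbf{Data encoding and placement.} Cut $X_i$ into blocks $X_{i,0},\dots,X_{i,k-1}$ of $b/k$ rows. Let $U_i(z)$ be the matrix polynomial of degree at most $k-1$ with
\begin{align}
U_i(t)=\frac{X_{i,t}}{\sqrt{t+i}},\qquad t=0,\dots,k-1 .
\end{align}
Worker $j$ stores $U_i(-j)$ for all $i\ne j$. These are $(n-1)b/k=r_Kb$ rows.

\textbf{Local computation.} Define
\begin{align}
h(z)=\sum_{i=1}^n (z+i)\,U_i(z)^\top U_i(z)\,w .
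\end{align}
Worker $j$ returns $h(-j)=\sum_{i\ne j}(i-j)\,U_i(-j)^\top U_i(-j)\,w\in\R^d$.

\textbf{Aggregation and decoding.} The degree of $h$ is at most $2k-1$. The master interpolates it from any $2k$ replies and outputs
\begin{align}
\sum_{t=0}^{k-1}h(t)=\sum_{i=1}^n\sum_{t=0}^{k-1}X_{i,t}^\top X_{i,t}\,w=X^\top Xw .
\end{align}
This proves achievability in Theorem~\ref{thm:storage} for even $K$. It also attains \eqref{eq:fine} when $n-1=kr$ and $k\mid b$, since the right-hand side is then $2k$.

\subsection{The remaining upper bounds}

\textbf{Odd thresholds.} We recall PCR~\cite{pcr}. Cut the rows into $k$ equal blocks $Z_0,\dots,Z_{k-1}$, padding with zeros if necessary. Let $U(z)$ have degree at most $k-1$ and satisfy $U(t)=Z_t$. Worker $j$ stores $U(-j)$ and returns the value of $U(z)^\top U(z)w$ at $z=-j$. Any $2k-1$ replies determine this polynomial, and its values at $0,\dots,k-1$ sum to $X^\top Xw$. Blocks of $m/k$ rows give the odd case of Theorem~\ref{thm:storage}. Blocks of $r$ batches give a batch scheme with $k=\lceil n/r\rceil$, which attains \eqref{eq:fine} when $r\nmid n-1$.

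\textbf{Gradient coding.} Give each worker $r$ cyclically consecutive batches~\cite{tandon}. Let $p_i(z)$ be the product of $1+z/j$ over the $n-r$ workers $j$ that lack $X_i$. Worker $j$ can evaluate $\sum_i p_i(z)X_i^\top X_iw$ at $z=-j$. This polynomial has degree at most $n-r$ and equals $X^\top Xw$ at $z=0$. Together with PCR, this gives the upper bound in \eqref{eq:batch}. In particular, $K^*(r,\ell)\le n-1$ whenever $r\ge2$ and $\ell\ge d$.

\textbf{Longer messages.} For Theorem~\ref{thm:download}, let $K=\lceil 2m/(rb+q-1)\rceil\le n$ and $k=\lceil K/2\rceil$. Since
\begin{align}
K(q-1)+k(rb-q+1)\ge \tfrac K2\,(rb+q-1)\ge m,
\end{align}
the rows of $X$ fit into $K$ blocks of $q-1$ rows and $k$ blocks of $rb-q+1$ rows. Encode the first group with a Reed--Solomon code of length $n$ and dimension $K$, and let each worker upload its coded block. Apply PCR to the second group. A worker stores $rb$ rows and sends $(q-1)d+d=qd$ numbers. From any $K\ge 2k-1$ replies, the master obtains the first group itself and the contribution of the second group to $X^\top Xw$.

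\subsection{Complexity analysis}

In punctured PCR a worker multiplies each stored block, and then its transpose, by a vector. This takes $2rbd$ multiplications, as in PCR, and the weights $i-j$ add $rb$ more. Each reply has length $d$. The output is a linear combination of $2k$ replies whose coefficients depend only on the set of senders. Once these coefficients are known, decoding costs $O(kd)$ operations.

\section{Lower bounds on the minimum recovery threshold}\label{sec:converse}

We first reduce an arbitrary scheme to a configuration of subspaces. We then prove two constraints on such configurations and use them to bound the storage. Finally, we analyze the case of equality, which separates batch schemes from general ones.

\subsection{From schemes to subspaces}

\begin{definition}
A \emph{$K$-configuration} consists of a finite-dimensional real inner product space $E$ and a finite family of subspaces $W_j\subseteq E$ with the following property. For every set $S$ of $K$ indices, there are symmetric operators $M_j$ on $E$, $j\in S$, such that
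\begin{align}
M_jW_j=0\quad(j\in S),\qquad \sum_{j\in S}M_j=I .\label{eq:config}
\end{align}
The operators may depend on $S$. We write $N=\dim E$, $\rho_j=N-\dim W_j$ and $W_A=\bigcap_{j\in A}W_j$, with $W_\emptyset=E$.
\end{definition}

The space $W_j$ will consist of the perturbations of the data that worker $j$ cannot see. We obtain \eqref{eq:config} by differentiating twice. Second derivatives were used to bound real-valued communication by Abelson~\cite{abelson}; see also~\cite{luo}.

\begin{lemma}\label{lem:hessian}
For every $K$-recoverable scheme there are linear maps $L_j:\R^{m\times d}\to\R^\ell$, $j\in[n]$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $L_jH=0$ whenever $G_jH=0$.
\item For every $K$-set $S\subseteq[n]$ there are symmetric bilinear forms $Q_j$ on $\R^{m\times d}$, $j\in S$, such that $Q_j(H,\cdot)=0$ whenever $G_jH=0$, and
\begin{align}
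\langle H,H'\rangle=\sum_{j\in S}Q_j(H,H')\qquad\text{for all }H,H'\in T_S:=\bigcap_{j\in S}\ker L_j .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $w$. Put $F(X)=X^\top Xw$, $\Phi_j(X)=\phi_j(G_jX,w)$ and $\Phi_S=(\Phi_j)_{j\in S}$. There is a nonempty open set on which all $\Phi_j$ are $C^2$. Choose $X_0$ in this set to maximize $\sum_S\rank D\Phi_S$, where $S$ runs over the $K$-sets. Rank is lower semicontinuous, so each of these ranks is constant near $X_0$. Let $L_j=D\Phi_j(X_0)$.

If $G_jH=0$, then $\Phi_j$ is constant along all lines with direction $H$. Hence $D\Phi_j(X)[H]=0$ for all $X$ near $X_0$. This gives (i), and also
\begin{align}
D^2\Phi_j(X_0)[H,\cdot]=0\qquad\text{whenever }G_jH=0.\label{eq:blind}
\end{align}

Fix $S$. Choose scalar components $u_1,\dots,u_p$ of $\Phi_S$ whose differentials at $X_0$ form a basis of the row space of $D\Phi_S(X_0)$. Complete them to $C^2$ coordinates $(u,u')$ near $X_0$, ranging over a box. As the rank is constant, $\partial\Phi_S/\partial u'=0$, so $\Phi_S$ depends only on $u$. Recoverability then gives $F=g(u)$ near $X_0$. The function $g$ is $C^2$, because it is the restriction of $F$ to a coordinate slice. No regularity of the decoder is used. By the chain rule at $X_0$,
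\begin{align}
D^2F[H,H']=\sum_{a=1}^p \frac{\partial g}{\partial u_a}\,D^2u_a[H,H']+D^2g\big[Du[H],Du[H']\big].
\end{align}
The last term vanishes for $H\in T_S$. Grouping the other terms by worker, we obtain
\begin{align}
(H^\top H'+H'^\top H)\,w=\sum_{j\in S}B_j(H,H')\qquad(H\in T_S,\ H'\in\R^{m\times d}).\label{eq:second}
\end{align}
Here $B_j$ is an $\R^d$-valued bilinear map. By \eqref{eq:blind}, it vanishes if $G_jH=0$ or $G_jH'=0$.

For $H'=vw^\top$ with $v\in\R^m$, the left side of \eqref{eq:second} equals $\Lambda H^\top v$, where $\Lambda=I_d+ww^\top$ is invertible. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. For $H\in T_S$ and any $H'$, it follows that
\begin{align}
\langle H,H'\rangle=\sum_{i=1}^d e_i^\top H^\top (H'e_i)=\sum_{j\in S}\ \sum_{i=1}^d e_i^\top\Lambda^{-1}B_j\big(H,\,H'e_iw^\top\big).
\end{align}
For each $j$, the inner sum is a bilinear form that vanishes if $G_jH=0$ or $G_jH'=0$. Let $Q_j$ be its symmetric part. This proves (ii).
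\end{proof}

\begin{lemma}\label{lem:reduction}
Consider a $K$-recoverable scheme, and let $l_j=\rank L_j\le\ell$.
\begin{enumerate}[label=(\alph*)]
\item For every $V\subseteq[n]$ there is a $K$-configuration indexed by $V$ with $N\ge md-\sum_{j\in V}l_j$ and $\rho_j\le rbd-l_j$.
\item If the scheme is a batch scheme and $Kr\ell<bd$, there is a $K$-configuration indexed by $[n]$ with $N=n$ and $\rho_j\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E=\bigcap_{j\in V}\ker L_j$ and $W_j=\{H\in E:G_jH=0\}$. Restricting the forms $Q_j$ to $E$ gives \eqref{eq:config}. The map $H\mapsto G_jH$ has rank at most $rbd$, and its kernel lies in $\ker L_j$. Its rank on $\ker L_j$, and hence on $E$, is therefore at most $rbd-l_j$.

(b) Let $E=\R^n$ and $W_j=\ker C_j$. Fix a $K$-set $S$. For $v\in\R^n$ and $Y\in\R^{b\times d}$ we have $G_j(v\otimes Y)=(C_jv)\otimes Y$. Hence $L_j(v\otimes Y)$ vanishes for all $v$ as soon as it vanishes for $v$ in a basis of the row space of $C_j$. Over all $j\in S$, these are at most $Kr\ell<bd$ homogeneous linear equations in $Y$. Choose a solution of norm one. Then $v\mapsto v\otimes Y$ is an isometry of $\R^n$ into $T_S$, and the forms $Q_j(v\otimes Y,v'\otimes Y)$ give \eqref{eq:config}.
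\end{proof}

\subsection{Two constraints on a configuration}

\begin{lemma}\label{lem:orth}
In a $K$-configuration, $W_A\perp W_B$ whenever $A$ and $B$ are disjoint and $|A|+|B|=K$. In particular, $W_A=0$ if $|A|\ge K$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:config} to $S=A\cup B$. If $x\in W_A$ and $x'\in W_B$, then each $M_j$ annihilates $x$ or $x'$. So $\langle x,x'\rangle=\sum_j\langle x,M_jx'\rangle=0$. For the last claim take $B=\emptyset$.
\end{proof}

The second constraint concerns $K+1$ workers. Its proof uses a perturbation argument for matrices of maximal rank in a linear space, which goes back to Flanders~\cite{flanders}.

\begin{lemma}\label{lem:relation}
In a $K$-configuration, let $A$ and $J$ be disjoint with $|A|+|J|=K+1$. Then
\begin{align}
\dim W_A-\dim W_J\ \ge\ N-\sum_{a\in A}\rho_a .\label{eq:gap}
\end{align}
In particular, every set $V$ of $K+1$ indices satisfies
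\begin{align}
\sum_{j\in V}\rho_j\ge 2N.\label{eq:twoN}
\end{align}
\end{lemma}

\begin{proof}
Let $V=A\cup J$. Let $\mathcal R$ be the vector space of tuples $(R_j)_{j\in V}$ of symmetric operators with $R_jW_j=0$ and $\sum_jR_j=0$. Choose $R\in\mathcal R$ that maximizes $\rank R_j$ for all $j$ at once. This is possible because, for each $j$, the tuples that fail lie in a proper algebraic subset of $\mathcal R$. We claim that
\begin{align}
\bigcap_{j\in V}\ker R_j=0.\label{eq:inj}
\end{align}

First, let $x\in\ker R_j$ be a unit vector and let $R'\in\mathcal R$. In an orthonormal basis of $\im R_j\oplus\R x$, the form defined by $R_j+\varepsilon R'_j$ has determinant
\begin{align}
\varepsilon\,\langle x,R'_jx\rangle\,\det\big(R_j|_{\im R_j}\big)+O(\varepsilon^2).
\end{align}
By maximality of $\rank R_j$, this determinant is zero for all $\varepsilon$. Hence $\langle x,R'_jx\rangle=0$.

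For $i\in V$, let $M^{(i)}$ be a tuple given by \eqref{eq:config} for $S=V\setminus\{i\}$, extended by $M^{(i)}_i=0$. Fix one of these tuples and call it $M$. For each $j$, the tuple $M-M^{(j)}$ lies in $\mathcal R$, and its $j$th entry is $M_j$. So if $x$ lies in every $\ker R_j$, then $\langle x,M_jx\rangle=0$ for every $j$. Summing over $j$ gives $\|x\|^2=0$, which proves \eqref{eq:inj}.

Now consider the summation map $\sigma:\bigoplus_{a\in A}W_a^\perp\to W_A^\perp$. It is onto, so
\begin{align}
\dim\ker\sigma=\sum_{a\in A}\rho_a-(N-\dim W_A).
\end{align}
Let $x\in W_J$. Then $R_jx=0$ for $j\in J$, and $R_ax\in W_a^\perp$ by symmetry. Thus $(R_ax)_{a\in A}\in\ker\sigma$. By \eqref{eq:inj}, this map from $W_J$ to $\ker\sigma$ is injective, and \eqref{eq:gap} follows. For \eqref{eq:twoN} take $J=\emptyset$, so that $W_J=E$, and $W_A=0$ by Lemma~\ref{lem:orth}.
\end{proof}

\subsection{The storage bound and the role of parity}

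The Kneser graph has the $t$-subsets of $[n]$ as vertices, and disjoint subsets are adjacent. We use its spectrum~\cite{lovasz}. For $n\ge2t$, its adjacency eigenvalues are
\begin{align}
(-1)^i\binom{n-t-i}{t-i},\qquad i=0,\dots,t,
\end{align}
and the least of them is the one with $i=1$. For $n>2t$ they are distinct, and the eigenspaces with $i=0$ and $i=1$ together consist of the functions $J\mapsto\sum_{j\in J}c_j$.

The inequality in the next lemma is a case of the Lov\'asz theta bound for projective packings (see~\cite{mancinska,roberson}). We give a proof because we also need the case of equality.

\begin{lemma}\label{lem:kneser}
Let $n\ge2t\ge2$, and let $E$ be a real inner product space of dimension $N\ge1$. Assign a subspace $Y_J\subseteq E$ to each $t$-set $J\subseteq[n]$, so that disjoint sets receive orthogonal subspaces. Then the average of $\dim Y_J$ is at most $tN/n$. If $n>2t$ and equality holds, there is an orthogonal decomposition $E=E_1\oplus\dots\oplus E_n$ with $Y_J=\bigoplus_{j\in J}E_j$ for all $J$.
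\end{lemma}

\begin{proof}
Let $P_J$ be the orthogonal projection onto $Y_J$, and let $\bar P$ be the average of the $P_J$. Then $\delta=\tr\bar P$ is the average of $\dim Y_J=\|P_J\|^2$. The adjacency matrix divided by the degree has least eigenvalue $-\theta$, where $\theta=t/(n-t)$. Apply this to each matrix entry of $J\mapsto P_J-\bar P$. For a uniformly random pair of disjoint sets $J,J'$, we get
\begin{align}
0=\mathbb E\,\langle P_J,P_{J'}\rangle\ \ge\ \|\bar P\|^2-\theta\big(\delta-\|\bar P\|^2\big).\label{eq:hoffman}
\end{align}
Thus $\|\bar P\|^2\le t\delta/n$. The Cauchy--Schwarz inequality gives $\|\bar P\|^2\ge\delta^2/N$. Hence $\delta\le tN/n$.

Suppose that equality holds and $n>2t$. Equality in Cauchy--Schwarz gives $\bar P=\frac tnI$. Equality in \eqref{eq:hoffman} gives $P_J=\sum_{j\in J}\Pi_j$ for some symmetric operators $\Pi_j$. Averaging over $J$ shows that $\sum_j\Pi_j=I$.

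We use the following fact twice: if a family has more than $t$ vectors and every $t$ of them sum to zero, then all of them are zero. Fix $J$. Since $P_JP_{J'}=0$ for every $t$-set $J'$ disjoint from $J$, the fact gives $P_J\Pi_j=0$ for all $j\notin J$. Now fix $j$ and let $J$ range over the $t$-sets that avoid $j$. The fact gives $\Pi_i\Pi_j=0$ for all $i\ne j$. With $\sum_i\Pi_i=I$, this yields $\Pi_j^2=\Pi_j$. Take $E_j=\im\Pi_j$.
\end{proof}

For $K=2k$, one could apply Lemma~\ref{lem:kneser} directly to the spaces $W_A$ with $|A|=k$. The resulting bound on their dimension is too weak by a factor of $k$. We apply it instead to sums of $k+1$ of these spaces, and use Lemma~\ref{lem:relation} to control the overlap of the summands.

\begin{proposition}\label{prop:storage}
Consider a $K$-configuration indexed by $[n]$, with $1\le K\le n-1$ and $\rho_j\le\rho$ for all $j$. Then $\rho\ge r_KN/n$.
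\end{proposition}

\begin{proof}
We may assume $N\ge1$. By \eqref{eq:twoN}, $\rho\ge2N/(K+1)$. This is the claim if $K$ is odd, and also if $K=n-1$. So let $K=2k$ and $n\ge2k+2$. For each $(k+1)$-set $J$, define
\begin{align}
Y_J=\sum_{j\in J}W_{J\setminus\{j\}}.
\end{align}
By Lemma~\ref{lem:orth}, $Y_J\perp Y_{J'}$ when $J$ and $J'$ are disjoint.

The summands of $Y_J$ contain $W_J$ and are independent modulo $W_J$. Indeed, suppose that $x_j\in W_{J\setminus\{j\}}$ and $\sum_jx_j\in W_J$. Every $x_i$ with $i\ne j$ lies in $W_j$. Therefore $x_j\in W_j$, and so $x_j\in W_J$. It follows that
\begin{align}
\dim Y_J=\dim W_J+\sum_{j\in J}\big(\dim W_{J\setminus\{j\}}-\dim W_J\big).\label{eq:dimY}
\end{align}

Let $\omega_t$ be the average of $\dim W_A$ over all $t$-sets $A$. Averaging \eqref{eq:dimY} and applying Lemma~\ref{lem:kneser} with $t=k+1$ gives
\begin{align}
\omega_{k+1}+(k+1)(\omega_k-\omega_{k+1})\ \le\ (k+1)\frac Nn .\label{eq:upper}
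\end{align}
Averaging \eqref{eq:gap} over all disjoint pairs with $|A|=k$ and $|J|=k+1$ gives
\begin{align}
\omega_k-\omega_{k+1}\ \ge\ N-k\rho .\label{eq:lower}
\end{align}
Since $\omega_{k+1}\ge0$, we conclude that $N-k\rho\le N/n$. That is, $\rho\ge\frac{n-1}{k}\cdot\frac Nn$.
\end{proof}

\subsection{The case of equality for whole batches}

For batch schemes we have $N=n$, and Proposition~\ref{prop:storage} still permits $K=2k$ when $n=kr+1$. GC attains this if $k=1$ or $r\le2$. We now exclude all other cases.

\begin{proposition}\label{prop:rigid}
Let $k\ge2$, $r\ge3$ and $n=kr+1$. There is no $2k$-configuration indexed by $[n]$ with $N=n$ and $\rho_j\le r$ for all $j$.
\end{proposition}

\begin{proof}
Suppose there is one. We have $n\ge3k+1>2(k+1)$ and $N-kr=N/n=1$. So \eqref{eq:upper} and \eqref{eq:lower} force $\omega_{k+1}=0$, $\omega_k=1$, and equality in Lemma~\ref{lem:kneser}.

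Thus $W_J=0$ for every $(k+1)$-set $J$. Every $k$-set $A$ has $\dim W_A\ge n-kr=1$, so $W_A$ is a line, say $W_A=\R x_A$. Different $k$-sets give different lines, because $W_A\cap W_{A'}=W_{A\cup A'}=0$.

By \eqref{eq:dimY}, every $Y_J$ has dimension $k+1$. The spaces $E_j$ of Lemma~\ref{lem:kneser} are therefore lines, and we take them as coordinate axes. For distinct $i,i'\notin A$, the vector $x_A$ lies in both $Y_{A\cup\{i\}}$ and $Y_{A\cup\{i'\}}$. So the support of $x_A$ is contained in $A$.

Let $s$ be the total number of nonzero coordinates of the vectors $x_A$. Since the lines $W_A$ are distinct, at most $n$ of them are coordinate axes. Hence
\begin{align}
s\ge2\binom nk-n .
\end{align}
For an upper bound, fix a $(k-1)$-set $B$. For $a\notin B$, the line $W_{B\cup\{a\}}$ has codimension at most $r$ in $W_B$, so $\dim W_B\le r+1$. Consider those $a\notin B$ for which $x_{B\cup\{a\}}$ has a nonzero $a$th coordinate. The corresponding vectors lie in $W_B$. They are linearly independent, because $x_{B\cup\{a'\}}$ has zero $a$th coordinate for $a'\ne a$. So there are at most $r+1$ such $a$. Summing over $B$ gives
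\begin{align}
s\le(r+1)\binom n{k-1}.
\end{align}
As $\binom nk=\frac{kr-k+2}{k}\binom n{k-1}$, the two bounds imply
\begin{align}
\binom n{k-1}\Big(r-3+\frac4k\Big)\le n .
\end{align}
For $k=2$, the left side is $n(r-1)>n$. For $k\ge3$, we have $\binom n{k-1}\ge\binom n2=nkr/2$, so the left side is at least $2nr>n$. Both cases are contradictions.
\end{proof}

\subsection{Proofs of the converse bounds}

\begin{proof}[Lower bound in Theorem~\ref{thm:storage}]
Lemma~\ref{lem:reduction}(a) with $V=[n]$ gives a $K$-configuration with $N\ge md-n\ell$ and $\rho_j\le rbd$. By Proposition~\ref{prop:storage}, $rbd\ge r_K(md-n\ell)/n$. Dividing by $bd=md/n$ gives \eqref{eq:storage}.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:main}]
For \eqref{eq:fine}, let $K=K^*(r,\ell)\le n-1$. Theorem~\ref{thm:storage} gives $r\ge r_K(1-\frac1{2n})$. If $K=2k-1$, then $kr>n-1$, so $kr\ge n$ and $K\ge2\lceil n/r\rceil-1$. If $K=2k$, then $kr>n-2$, so $kr\ge n-1$ and $K\ge2\lceil (n-1)/r\rceil$. Either bound implies \eqref{eq:fine}, because $\lceil n/r\rceil-1\le\lceil (n-1)/r\rceil\le\lceil n/r\rceil$.

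For \eqref{eq:batch}, suppose that a batch scheme is $K$-recoverable with
\begin{align}
1\le K\le2\lceil \tfrac nr\rceil-2\qquad\text{and}\qquad K\le n-r .
\end{align}
Let $k=\lceil K/2\rceil$. The first condition gives $kr\le n-1$. Hence $Kr\ell<2n\ell\le bd$, and Lemma~\ref{lem:reduction}(b) provides a $K$-configuration with $N=n$ and $\rho_j\le r$. By Proposition~\ref{prop:storage}, $r\ge r_K$. Since $kr\le n-1$, this forces $K=2k$ and $n=kr+1$. The second condition now reads $(k-1)(r-2)\ge1$. So $k\ge2$ and $r\ge3$, contrary to Proposition~\ref{prop:rigid}.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:download}]
Let $K=K^*(r,qd)\le n-1$, and let $V$ be a set of $K+1$ workers. Lemma~\ref{lem:reduction}(a) and \eqref{eq:twoN} give
\begin{align}
2\Big(md-\sum_{j\in V}l_j\Big)\le\sum_{j\in V}(rbd-l_j).
\end{align}
Since $l_j\le qd$, it follows that $2m\le(K+1)(rb+q)$.
\end{proof}

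\begin{remark}[Encodings that mix features]\label{rem:features}
Suppose that each worker may store any $rbd$ linear functionals of $X$. The derivation of \eqref{eq:second} is unchanged. Carry it out for each $w=e_i$, take the $i$th coordinate, and sum over $i$. The left sides add up to $2\langle H,H'\rangle$. We obtain a $K$-configuration on the common kernel of the $nd$ maps $L_j$ that arise, so $N\ge md-nd\ell$ and $\rho_j\le rbd$. Proposition~\ref{prop:storage} gives $r\ge r_K(1-n\ell/m)$. Hence \eqref{eq:fine} holds for all linear encodings when $\ell\le m/(2n^2)$.
\end{remark}

\section{Numerical examples}

Table~\ref{tab:examples} evaluates Theorem~\ref{thm:main} for several system sizes. The entries come from the formulas; we have not measured running times.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$ & $r$ & lower bound of~\cite{pcr} & GC & PCR & $\Kb$ & $K^*$\\ \hline
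30 & 10 & 3 & 21 & 5 & 5 & 5\\ \hline
40 & 10 & 4 & 31 & 7 & 7 & 7\\ \hline
40 & 12 & 4 & 29 & 7 & 7 & 7\\ \hline
40 & 13 & 4 & 28 & 7 & 7 & 6\\ \hline
7 & 3 & 3 & 5 & 5 & 5 & 4\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Recovery thresholds for $\ell=d$ and $m\ge2n^2$. The last two rows assume $3\mid b$ and $2\mid b$, respectively.}
\label{tab:examples}
\end{table}

\begin{itemize}[leftmargin=*]
\item The first two rows are the systems tested in~\cite{pcr}, with $m=6000$ and $m=8000$. Both satisfy $m\ge2n^2$, so the thresholds used in those experiments are exactly optimal for their message length.
\item In the third row, the rank bound $K\ge2n/r-1$ allows six workers. Proposition~\ref{prop:storage} shows that seven are needed.
\item In the last two rows, punctured PCR waits for one worker fewer than any batch scheme can.
\end{itemize}

\end{document}
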